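# Stale Observations in Model-Free Cooperative Filtering: Minimax Regret as a Function of the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improvement that a delayed external sensor brings to the Kalman predictor decays exponentially with the delay. We ask what such a sensor is worth to a predictor that does not know the model. For stable linear Gaussian systems that are uniformly observable forward and backward in time, we determine the minimax regret over $N$ steps. With $\bar m$ output channels and delay $d\gtrsim\log\bar m$, it is of order $\log N+\min\{\bar m,\log D\}\log D$, where $D=\min\{N,d+\bar m\}$. Thus, for high-order systems, observations too old to help the Kalman filter can reduce the regret from $\Theta(\log^2N)$ to $\Theta(\log N)$, for delays as long as $e^{\sqrt{\log N}}$. The main tool is a two-sided recursion that estimates the local autocovariances with errors that are dimension-free and decay geometrically in the lag. We also show that forward observability alone is not enough.

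## 1 Introduction

The Kalman filter is the optimal predictor of a linear Gaussian system with a known model. When the model is unknown, regression on past outputs competes with it at a polylogarithmic cumulative cost [2–5]. Qian and Zheng [1] extended this theory to a predictor that observes

$$x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

and also receives, with a delay of $d$ steps, the external observations

$$y_k^{\mathrm e}=C^{\mathrm e}x_k+v_k^{\mathrm e}.\tag{2}$$

They prove a regret bound $\operatorname{poly}(d)\log^3N$ against the optimal predictor that uses both streams. They also show that the advantage of this predictor over the local Kalman filter decays exponentially in $d$. In their experiments, the cooperative learner approaches the local learner as $d$ grows.

An external observation, however, carries information about the model as well as about the current state. Information about the model does not expire. This suggests the question studied here: *when observations arrive too late to help the Kalman filter, how much do they still help to learn it, and how late may they be?*

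### 1.1 Our contributions

- **Covariance extrapolation from stale observations.** From $t$ joint samples, we estimate the local autocovariance at lag $h$ with error $O(\mu^h/\sqrt t)$, where $\mu<1$ (Theorem 1). The constant depends on neither the state dimension nor the number of external channels.

- **Model-free filtering with logarithmic regret.** A polynomial-time algorithm has regret $O(\log N+\log^2D)$ whenever $d\gtrsim\log\bar m$ (Theorem 2).

- **Minimax regret as a function of the delay.** We prove matching upper and lower bounds in this range (Theorem 3). They separate cooperative learning from every local learner, even when the external data are worthless to the model-based filter (Corollary 5.1).

- **Necessity of the conditions.** The formula fails for delays below a small multiple of $\log\bar m$. It also fails without observability in reversed time (Proposition 5.1).

We treat strictly stable systems and expected regret, with constants uniform over a class. The bound in [1] holds with high probability for each fixed system and allows marginal stability, which we do not cover.

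### 1.2 Related works

- **Model-free online prediction.** Polylogarithmic regret for Kalman prediction was proved in [2,3]. Later bounds are $O(\log^3N)$ in [1,4] and $O(\log^4N)$ in [5]. The paper [5] also uses extra measurements, to make *state* estimation learnable. For a fixed known order, the asymptotic rate $\log N$ is classical [6,7], with a constant proportional to the number of parameters. For autoregressions with exponentially decaying coefficients, the minimax theory of [8] corresponds to the cumulative rate $\log^2N$. Our contribution is to show that a delayed sensor moves the problem from the second rate to the first, with a dimension-free constant, and to locate the transition.

- **Privileged information.** Stale observations resemble data available only during training [9]. The closest result we know is that of Karlsson et al. [10], extended in [11]. They show by Rao–Blackwellization that intermediate states reduce the variance of a predictor learned from independent trajectories of fixed length. Here there is one noisy trajectory, the predictor has infinite memory, and the gain is in the order of the minimax regret.

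- **Techniques.** We use the Hankel shift structure of subspace identification [12] and the convex stability constraint of Lacy and Bernstein [13]. Sample splitting with a product-form remainder comes from doubly robust estimation [14,15]. The lower bounds build on the coding approach of [6].

### 1.3 Notations

The dimensions of $x_k,y_k,y_k^{\mathrm e}$ are $n,m,\tilde m$, with $\tilde m\ge1$, and $\bar m=m+\tilde m$. We write $\|\cdot\|$ for the spectral norm and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. The positive constants $M,c$ may change between occurrences. They depend only on $m$ and on the parameters $\rho,K,\nu$ below, never on $n,\tilde m,d,N$. Bounds in $L^r$ hold for each fixed $r\ge2$, with constants that also depend on $r$. Differential entropy and mutual information are $\mathsf h$ and $\mathsf I$.

## 2 Preliminaries

### 2.1 System model

The noises in (1)–(2) are independent, white and Gaussian, with covariances $Q,R,R^{\mathrm e}$. The system starts in stationarity: $x_0\sim\mathcal N(0,\Pi)$, where $\Pi=A\Pi A^{\mathsf T}+Q$. Let $z_k$ stack $y_k$ and $y_k^{\mathrm e}$, let $\bar C$ stack $C$ and $C^{\mathrm e}$, and put $\bar R=\operatorname{diag}(R,R^{\mathrm e})$. Then $y_k=Jz_k$ with $J=[I_m\;\;0]$, and

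$$\Gamma_h:=\mathbb E[z_{k+h}z_k^{\mathsf T}]=\bar CA^h\Pi\bar C^{\mathsf T}+\bar R\,\mathbf 1_{h=0}\quad(h\ge0),\qquad\Gamma_{-h}=\Gamma_h^{\mathsf T}.$$

Fix $\rho\in(0,1)$, $K\ge1$ and an integer $\nu\ge1$.

**Assumption 1.** We have $\|A\|\le\rho$ and $\|\bar C\|\le K$. The eigenvalues of $Q$ and $\bar R$ lie in $[K^{-1},K]$.

**Assumption 2.** The matrices

$$\mathcal O=\begin{bmatrix}\bar C\\ \vdots\\ \bar CA^{\nu-1}\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}\Pi\bar C^{\mathsf T}&\cdots&A^{\nu-1}\Pi\bar C^{\mathsf T}\end{bmatrix}$$

satisfy $\mathcal O^{\mathsf T}\mathcal O\succeq K^{-2}I_n$ and $\mathcal C\mathcal C^{\mathsf T}\succeq K^{-2}I_n$.

The second inequality expresses observability of the time-reversed system, whose transition matrix is $\Pi A^{\mathsf T}\Pi^{-1}$. After enlarging $K$, both inequalities hold with $\nu=1$ if the sensors jointly measure every state direction with gain bounded below. The local sensor need not observe the state, and $A$ may be singular.

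Assumption 1 gives $\|\Gamma_h\|\le M\rho^{|h|}$. Every block Toeplitz matrix satisfies

$$\big\|[X_{j-i}]_{i,j}\big\|\le\sum_h\|X_h\|.\tag{3}$$

Together with the measurement noise, this shows that the covariance of any finite collection of distinct scalar observations lies between $K^{-1}I$ and $MI$.

### 2.2 Regret and finite-window predictors

A learner computes $\tilde y_k$ from $Y_{0:k-1}=(y_0,\dots,y_{k-1})$ and $Y^{\mathrm e}_{0:k-1-d}$. It knows $d,\rho,K,\nu$, but not the system or its order. The optimal cooperative and local predictors are

$$\hat y_k=\mathbb E[y_k\mid Y_{0:k-1},Y^{\mathrm e}_{0:k-1-d}],\qquad\check y_k=\mathbb E[y_k\mid Y_{0:k-1}].$$

The expected regret is

$$\mathcal R_N=\sum_{k<N}\mathbb E\big[\|y_k-\tilde y_k\|^2-\|y_k-\hat y_k\|^2\big]=\sum_{k<N}\mathbb E\|\tilde y_k-\hat y_k\|^2.\tag{4}$$

Let $\mathcal R_N^\star(d,\bar m)$ be its infimum over learners of its supremum over systems with $\bar m$ channels that satisfy Assumptions 1 and 2. Throughout, $N\ge2$ and

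$$D=\min\{N,\;d+\bar m\}.$$

For a window $p$ and selectors $S_1,\dots,S_p\in\{J,I\}$, let $\xi_k$ stack the vectors $S_jz_{k-j}$. Then $\mathbb E[y_k\mid\xi_k]=G\xi_k$, where $G=[G_1\;\cdots\;G_p]$ solves

$$G\Sigma=\sigma,\qquad\Sigma=[S_i\Gamma_{j-i}S_j^{\mathsf T}]_{i,j=1}^p,\qquad\sigma=[J\Gamma_jS_j^{\mathsf T}]_{j=1}^p.\tag{5}$$

The next three lemmas use only Assumption 1. They are proved in Appendix A.

**Lemma 1.** *There are constants $\mu\in(\rho,1)$ and $g_0$ such that, for all windows and selectors, $\|G_j\|\le M\mu^j$ and $\|G\|_F\le g_0$. If a subvector $\xi^\circ$ of $\xi_k$ contains all its entries of lag at most $s$, then $\|G\xi_k-\mathbb E[y_k\mid\xi^\circ]\|_{L^r}\le M\mu^s$.*

We fix this $\mu$ and put $\beta=1/\log(1/\mu)$. In particular,

$$\mathbb E\|\hat y_k-\check y_k\|^2\le M\mu^{2d}.\tag{6}$$

**Lemma 2.** *Let $\tilde\Gamma$ be the average of $z_{k+h}z_k^{\mathsf T}$ over $t$ consecutive values of $k$. For fixed unit vectors $u,w$, we have $\|u^{\mathsf T}(\tilde\Gamma-\Gamma_h)w\|_{L^r}\le M/\sqrt t$. If $t\ge\bar m$, then $\|\tilde\Gamma-\Gamma_h\|_{L^r}\le M\sqrt{\bar m/t}$.*

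**Lemma 3.** *For every $s$ there is a process $(z_k')_{k\ge s}$, with the law of $(z_k)_{k\ge s}$ and independent of $z_0,\dots,z_{s-1}$, such that*

$$\|z_k-z_k'\|_{L^r}\le M\sqrt{\bar m}\,\rho^{k-s},\qquad\|J(z_k-z_k')\|_{L^r}\le M\rho^{k-s}.$$

## 3 Covariance Extrapolation from Stale Observations

After $t$ steps, about $\log t$ lags matter for prediction. A sample autocovariance has squared error of order $1/t$ at each lag, which leads to regret $\log^2N$. We use the external data to make these errors summable over the lags.

### 3.1 Stable shift matrices

For $j\ge1$, define

$$H_j=[\Gamma_{j+a+b}]_{a,b=0}^{\nu-1}=\mathcal OA^j\mathcal C.$$

Put $\kappa=\nu K^4/(1-\rho^2)^2$. Given estimates $\tilde H_1,\tilde H_2$, solve the semidefinite program

$$\min_{X,Z}\|Z\tilde H_1-X\tilde H_2\|\quad\text{subject to}\quad\kappa^{-1}I\preceq X\preceq\kappa I,\quad\begin{bmatrix}\rho^2X&Z^{\mathsf T}\\Z&X\end{bmatrix}\succeq0,\tag{7}$$

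and set $\hat F=X^{-1}Z$. Define $\hat B^{\mathsf T}$ in the same way from $\tilde H_1^{\mathsf T},\tilde H_2^{\mathsf T}$. In all minimizations, ties are broken by least Frobenius norm.

**Proposition 3.1.** *Let $\epsilon=\|\tilde H_1-H_1\|+\|\tilde H_2-H_2\|$. Then $\|\hat F^j\|,\|\hat B^j\|\le\kappa\rho^j$ for all $j\ge0$. For $j\ge2$, the matrix*

$$W_j=H_{j+2}-\hat FH_{j+1}-H_{j+1}\hat B+\hat FH_j\hat B$$

*satisfies $\|W_j\|\le M\rho^j\epsilon^2$.*

*Proof.* By the Schur complement, the last constraint in (7) says that $\hat F^{\mathsf T}X\hat F\preceq\rho^2X$. The bound on the powers follows.

Let $\mathcal O^+$ be the pseudoinverse, and put

$$F_*=\mathcal OA\mathcal O^+,\qquad X_*=(\mathcal O^+)^{\mathsf T}\mathcal O^++I-\mathcal O\mathcal O^+.$$

The eigenvalues of $X_*$ lie in $[\kappa^{-1},\kappa]$. Also $F_*^{\mathsf T}X_*F_*=(\mathcal O^+)^{\mathsf T}A^{\mathsf T}A\mathcal O^+\preceq\rho^2X_*$. Hence $(X_*,X_*F_*)$ is feasible. Since $F_*H_1=H_2$, its objective value is at most $M\epsilon$.

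As $X^{-1}$ and $\hat F$ are bounded, we obtain $\|\hat FH_1-H_2\|\le M\epsilon$. The same argument with $(\mathcal C^{\mathsf T},A^{\mathsf T})$ in place of $(\mathcal O,A)$ gives $\|H_1\hat B-H_2\|\le M\epsilon$. Multiplying by $\mathcal C^+$ on the right and by $\mathcal O^+$ on the left, respectively, yields

$$\|(\mathcal OA-\hat F\mathcal O)A\|\le M\epsilon,\qquad\|A(A\mathcal C-\mathcal C\hat B)\|\le M\epsilon.$$

The claim now follows from the identity

$$W_j=\big[(\mathcal OA-\hat F\mathcal O)A\big]\,A^{j-2}\,\big[A(A\mathcal C-\mathcal C\hat B)\big].\qquad\square$$

### 3.2 A two-sided recursion and its error

For $t\ge2\nu+1$ and $0\le h\le t$, form

$$\tilde\Gamma_h^{(1)}=\frac1t\sum_{k=0}^{t-1}z_{k+h}z_k^{\mathsf T},\qquad\tilde\Gamma_h^{(2)}=\frac1t\sum_{k=2t}^{3t-1}z_{k+h}z_k^{\mathsf T}.\tag{8}$$

Build $\tilde H_1,\tilde H_2$ from the first family, and compute $\hat F,\hat B$. Build $\hat H_2,\hat H_3$ from the second family, and continue by

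$$\hat H_{j+2}=\hat F\hat H_{j+1}+\hat H_{j+1}\hat B-\hat F\hat H_j\hat B,\qquad j\ge2.\tag{9}$$

For $h\ge2$, let $\hat\Gamma_h$ be the upper left $\bar m\times\bar m$ block of $\hat H_h$. For $h=0,1$, let $\hat\Gamma_h=\tilde\Gamma_h^{(2)}$. Put $\hat\Gamma_{-h}=\hat\Gamma_h^{\mathsf T}$. These estimates use only $z_0,\dots,z_{4t-1}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $t\ge\max\{\bar m^2,2\nu+1\}$. Then, for every integer $h$,*

$$\|J(\hat\Gamma_h-\Gamma_h)J^{\mathsf T}\|_{L^r}\le\frac{M\mu^{|h|}}{\sqrt t},\qquad\|\hat\Gamma_h-\Gamma_h\|_{L^r}\le M\mu^{|h|}\sqrt{\frac{\bar m}t}.$$

*Proof.* Lemma 2 covers $|h|\le1$. For $j\ge2$, put $E_j=\hat H_j-H_j$.

**Step 1: Error expansion.** By (9), the matrices $V_j=E_{j+1}-\hat FE_j$ satisfy $V_{j+1}=V_j\hat B-W_j$. Solving first for $V_j$ and then for $E_j$ gives

$$E_j=\hat F^{j-2}E_2+\sum_{a+b=j-3}\hat F^a(E_3-\hat FE_2)\hat B^b-\sum_{\substack{a+b+i=j-2\\ i\ge2}}\hat F^aW_i\hat B^b,\tag{10}$$

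where $a,b\ge0$.

**Step 2: The remainder.** Lemma 2 gives $\|\epsilon^2\|_{L^r}\le M\bar m/t\le M/\sqrt t$. By Proposition 3.1, the last sum in (10) has $L^r$ norm at most $Mj^2\rho^j/\sqrt t$.

**Step 3: The linear terms.** There remain at most $2j$ terms $\pm\hat F^aE_i\hat B^b$, with $i\in\{2,3\}$ and $a+b=j-i$. By Lemma 2, each has $L^r$ norm at most $M\rho^j\sqrt{\bar m/t}$. Since $j^2\rho^j\le M\mu^j$, the second assertion follows.

For the first assertion, fix one entry of such a term. It equals $u^{\mathsf T}E_iw$, where $u,w$ depend only on $z_0,\dots,z_{2t-1}$ and $\|u\|\|w\|\le M\rho^j$. Apply Lemma 3 with $s=2t$, and let $E_i'$ be the error computed from $z'$. Hölder's inequality gives

$$\|E_i-E_i'\|_{L^r}\le\frac Mt\sum_{k\ge2t}\bar m\,\rho^{k-2t}\le\frac M{\sqrt t}.$$

Since $E_i'$ is independent of $(u,w)$, Lemma 2 gives $\|u^{\mathsf T}E_i'w\|_{L^r}\le M\rho^j/\sqrt t$. Thus each entry of $E_j$ has $L^r$ norm at most $M\mu^j/\sqrt t$. Summing over the $m^2$ local entries completes the proof. $\square$

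**Remark 3.1.** The matrices $\hat F,\hat B$ need not converge, since $H_1$ may be singular or arbitrarily ill-conditioned. The one-sided recursion $\hat H_{j+1}=\hat F\hat H_j$ would leave a defect of order $\epsilon\approx\sqrt{\bar m/t}$. The two-sided recursion squares this defect, which removes the dimension from the leading term.

## 4 Model-Free Cooperative Filtering with Stale Observations

### 4.1 Algorithm design

Substituting estimated covariances into (5) gives $\hat\Sigma$ and $\hat\sigma$. We then compute

$$\hat G\in\arg\min_{\|G'\|_F\le g_0}\|\hat\sigma-G'\hat\Sigma\|_F.\tag{11}$$

Let $t_0\ge2\nu+1$ be a constant such that $\lceil\beta\log t\rceil\le t$ for all $t\ge t_0$.

> **Algorithm 1.** Predict $\tilde y_k=0$ for $k<8t_0$. For $t=t_0,2t_0,4t_0,\dots$, set $p=\lceil\beta\log t\rceil$ and do the following at time $8t$.
>
> 1. *Local epoch, if $t<\max\{d,\bar m^2\}$.* Take every $S_j=J$, and estimate $J\Gamma_hJ^{\mathsf T}$ by $J\tilde\Gamma_h^{(1)}J^{\mathsf T}$.
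> 2. *Cooperative epoch, otherwise.* Take $S_j=J$ for $j\le d$ and $S_j=I$ for $j>d$, and use the estimates of Section 3.2.
> 3. Solve (11), and predict $\tilde y_k=\hat G\xi_k$ for $8t\le k<16t$.

In a cooperative epoch $d\le t$, so all required samples have arrived. Solving (7) and (11) to additive accuracy $1/t$ leaves the bounds unchanged. The running time is therefore polynomial in $N$ and $\bar m$. When $d\ge p$, no external observation appears in $\xi_k$, and the external data serve only to train a local filter.

### 4.2 Regret against the optimal cooperative predictor

**Theorem 2.** *Under Assumptions 1 and 2, for every $d\ge0$, Algorithm 1 satisfies*

$$\mathcal R_N\le M\big[(1+\bar m\mu^d)^2\log N+\log^2D\big].$$

*In particular, $\mathcal R_N\le M(\log N+\log^2D)$ whenever $d\ge\beta\log\bar m$.*

### 4.3 Proof of Theorem 2

**Step 1: A deterministic bound.** Since $G$ is feasible in (11),

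$$\|(\hat G-G)\hat\Sigma\|_F\le2\|\hat\sigma-G\hat\Sigma\|_F.$$

If $\|\hat\Sigma-\Sigma\|\le1/(2K)$, then $\|\hat\Sigma^{-1}\|\le2K$. Otherwise we use $\|\hat G-G\|_F\le2g_0$. In both cases,

$$\|\hat G-G\|_F\le4K\|\hat\sigma-G\hat\Sigma\|_F+8g_0K^2\|\hat\Sigma-\Sigma\|^2.\tag{12}$$

Let $\mathcal E_h$ be the covariance estimation error at lag $h$. With $G_0=-I_m$ and $S_0=J$, the $j$th block of $\hat\sigma-G\hat\Sigma$ is

$$-\sum_{i=0}^pG_iS_i\mathcal E_{j-i}S_j^{\mathsf T}.\tag{13}$$

It has $m$ rows, so its spectral and Frobenius norms are comparable.

**Step 2: Local epochs.** By Lemmas 1 and 2, each block (13) has $L^r$ norm at most $M/\sqrt t$. By (3), $\|\hat\Sigma-\Sigma\|_{L^{2r}}\le Mp/\sqrt t$. Hence, for any window $p\le t$ and under Assumption 1 alone,

$$\|\hat G-G\|_{L^r}\le M\big(\sqrt{p/t}+p^2/t\big).\tag{14}$$

**Step 3: Cooperative epochs.** Apply Theorem 1 to (13). A term with $i,j\le d$ has $L^r$ norm at most $M\mu^{i+|j-i|}/\sqrt t$. These bounds sum over $i,j$ to at most $M/\sqrt t$.

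The other terms carry an extra factor $\sqrt{\bar m}$. For them $i+|j-i|\ge\max\{i,j\}>d$, so their sum is at most

$$M\sqrt{\bar m/t}\;\mu^{d/2}\sum_{i,j\ge0}\mu^{(i+|j-i|)/2}\le M\sqrt{\bar m\mu^d/t}.$$

Theorem 1 and (3) also give $\|\hat\Sigma-\Sigma\|_{L^{2r}}^2\le M\bar m/t\le M/\sqrt t$. By (12),

$$\|\hat G-G\|_{L^r}\le M\sqrt{(1+\bar m\mu^d)/t}.$$

**Step 4: Prediction error.** The matrix $\hat G$ uses times before $4t$, while $\xi_k$ uses times from $7t$ onward. Lemma 3 with $s=4t$ gives a copy $\xi_k'$ independent of $\hat G$. We have $\|\xi_k-\xi_k'\|_{L^r}\le Mt^{1/4}\rho^{3t}$, because either $\xi_k$ is local or $\bar m\le\sqrt t$. Therefore

$$\|(\hat G-G)\xi_k\|_{L^r}\le M\|\hat G-G\|_{L^r}+M/\sqrt t.$$

By Lemma 1, truncation to the window costs at most $M\mu^p\le M/t$. We conclude that

$$\|\tilde y_k-\check y_k\|_{L^r}^2\le M(\log t)/t\qquad\text{in a local epoch},\tag{15}$$

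$$\|\tilde y_k-\hat y_k\|_{L^r}^2\le M(1+\bar m\mu^d)/t\qquad\text{in a cooperative epoch}.\tag{16}$$

**Step 5: Summation.** The warm-up costs at most $M$. The first cooperative epoch starts at a time $T_*\le M(d+\bar m^2)$, and $\min\{N,T_*\}\le MD^2$. By (15) and (6), the local epochs cost at most

$$M\log^2D+MT_*\mu^{2d}\le M\big(\log^2D+1+\bar m^2\mu^{2d}\big).$$

There are at most $\log_2N$ cooperative epochs. By (16), each costs at most $M(1+\bar m\mu^d)$. $\square$

## 5 Minimax Regret and Improvement over Local Learning

### 5.1 Main result

In this section $K\ge K_0(\rho)$ and $N\ge N_0(\rho,K,\nu,m)$, where $K_0$ and $N_0$ are sufficiently large constants.

**Theorem 3.** *For every $\bar m>m$ and every $d\ge\beta\log\bar m$,*

$$\boxed{\;\mathcal R_N^\star(d,\bar m)\asymp\log N+\min\{\bar m,\log D\}\,\log D,\qquad D=\min\{N,d+\bar m\}.\;}$$

*The implied constants depend only on $\rho,K,\nu,m$. The lower bound holds for every $d\ge0$.*

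**Corollary 5.1.** *Suppose $\log N\le\bar m\le e^{\sqrt{\log N}}$ and $\beta\log N\le d\le e^{\sqrt{\log N}}$. Then:*

1. *For every system in the class, the external data reduce the total expected loss of the model-based predictor by at most $M/N$.*
2. *For every system in the class, Algorithm 1 has regret at most $M\log N$.*
3. *Every learner that ignores the external data has regret at least $c\log^2N$ on some system in the class, even against the local Kalman predictor.*

*Proof.* Part 1 follows from (6), and part 2 from Theorem 2. For part 3, apply Theorem 3 with delay $N$. Then no external data arrive and $\hat y_k=\check y_k$. $\square$

For $\bar m$ in the same range, the dependence on the delay is as follows.

| Delay | Total gain with a known model | Minimax regret |
|---|---|---|
| $\beta\log N\le d\le e^{\sqrt{\log N}}$ | $O(1/N)$ | $\Theta(\log N)$ |
| $e^{\sqrt{\log N}}\le d\le N$ | $O(1/N)$ | $\Theta(\log^2d)$ |
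| $d\ge N$ | $0$ | $\Theta(\log^2N)$ |

Neither the restriction on $d$ nor the backward half of Assumption 2 can be dropped.

**Proposition 5.1.**

1. *For every $d\ge0$, we have $\mathcal R_N^\star(d,\bar m)\ge c^{d+1}\min\{N,\sqrt{\bar m}\}-M$.*
2. *Let $\nu\ge2$, and remove the condition on $\mathcal C$ from Assumption 2. Then the minimax regret is at least $c\min\{\bar m,\log N\}\log N$ for every $d\ge0$.*

For example, when $N=\bar m$ and $d$ is a small multiple of $\log\bar m$, part 1 gives regret at least a positive power of $N$.

### 5.2 Proof of the upper bound

Theorem 2 covers the case $\bar m\ge\log D$. For fewer channels, we use the following application of a standard covering argument, proved in Appendix B. Its predictor is not claimed to be efficient.

**Lemma 4.** *For each $T\ge2$, there is a learner using only local data such that $\sum_{k<T}\mathbb E\|\tilde y_k-\check y_k\|^2\le M\bar m(\bar m+\log T)$ throughout the class.*

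If $\bar m<\log D$, use this learner up to time $\min\{N,T_*\}\le MD^2$, and Algorithm 1 afterwards. In Step 5 above, $\log^2D$ is then replaced by $\bar m\log D$. $\square$

### 5.3 Proofs of the lower bounds

We use only one local channel, denoted $y_k$. The other $m-1$ local channels are independent standard white noises. They, and any private randomness, can be included in the variable $U$ below without changing $\mathsf I(Y;U)$. Fix $\eta=c_0\rho$, with $c_0$ a small absolute constant, and take $K_0=1/\eta$.

**Lemma 5.** *Draw at random a system satisfying Assumption 1. Suppose a parameter $\theta$ determines the law of its local output, whose steady-state innovation variance is always $2$. Let $T\le N$ and $Y=Y_{0:T-1}$. If each $\tilde y_k$, $k<T$, is a function of $(Y_{0:k-1},U)$, then*

$$\sum_{k<T}\mathbb E(y_k-\tilde y_k)^2\ge2T+4\mathsf I(\theta;Y)-4\mathsf I(Y;U).\tag{17}$$

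*Consequently, the average of $\mathcal R_N$ is at least $4\mathsf I(\theta;Y)-4\mathsf I(Y;U)-M$.*

*Proof.* The chain rule, and comparison with the densities $\mathcal N(\tilde y_k,2)$, give

$$\mathsf h(Y\mid U)\le\frac T2\log(4\pi)+\frac14\sum_{k<T}\mathbb E(y_k-\tilde y_k)^2.$$

Also $\mathsf h(Y\mid U)=\mathsf h(Y\mid\theta)+\mathsf I(\theta;Y)-\mathsf I(Y;U)$. Finite-past innovation variances are at least $2$, so $\mathsf h(Y\mid\theta)\ge\frac T2\log(4\pi e)$. This proves (17).

Letting the window tend to infinity in Lemma 1 gives $\mathbb E(y_k-\hat y_k)^2\le\mathbb E(y_k-\check y_k)^2\le2+M\mu^{2k}$. All remaining contributions to (4) are nonnegative. $\square$

The next sensor measures the whole state but reveals little at first. For $n\le\tilde m$, put $\ell=\lfloor\tilde m/n\rfloor$. For each state coordinate $i$, give $C^{\mathrm e}$ exactly $\ell$ rows $\pm\ell^{-1/2}e_i^{\mathsf T}$, with independent fair signs. Set the other rows to zero, and let $R^{\mathrm e}=I$. We call this the *diluted sensor*. It satisfies $C^{\mathrm e\mathsf T}C^{\mathrm e}=I$, so Assumption 2 holds whenever $\Pi\succeq I/2$.

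**Lemma 6.** *For a random system as in Lemma 5 with the diluted sensor, $\mathsf I(Y_{0:T-1};Y^{\mathrm e}_{0:T-1})\le Mn^2T^2/\tilde m$.*

*Proof.* Given the state trajectory, the external channels are independent of one another and of the local outputs. By data processing, the mutual information is at most the sum over channels of the expected relative entropy of their conditional laws with respect to $\mathcal N(0,I_T)$.

A channel assigned to coordinate $i$ has conditional law $\frac12\mathcal N(s,I)+\frac12\mathcal N(-s,I)$, where $s=\ell^{-1/2}(x_{k,i})_{k<T}$. Its likelihood ratio $e^{-\|s\|^2/2}\cosh\langle s,\cdot\rangle$ has second moment $\cosh\|s\|^2$. Its relative entropy is therefore at most $\log\cosh\|s\|^2\le\|s\|^4/2$. There are $n\ell$ nonzero channels, $\mathbb E\|s\|^4\le MT^2/\ell^2$, and $\ell\ge\tilde m/(2n)$. $\square$

We next construct the hard dynamics. Let $\theta$ be uniform on $[-\eta^{q+1}/2,\eta^{q+1}/2]^q$, and consider the stationary processes

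$$y_k=\sum_{h=1}^q\theta_hy_{k-h}+\varepsilon_k,\qquad s_k=(\eta^hy_{k-h})_{h=1}^q,\qquad\zeta_k=\begin{bmatrix}y_k\\ \eta s_k+u_k\end{bmatrix},\tag{18}$$

where the vectors $(\varepsilon_k,u_k)$ are i.i.d. $\mathcal N(0,2I_{q+1})$.

**Lemma 7.** *For each $\theta$, the process $\zeta$ has the law of the output of a system of order $2q+1$, with output matrix $C_0=[I_{q+1}\;\;0]$ and identity measurement covariance. This system has $\|A\|\le\rho$ and $I/2\preceq Q,\Pi\preceq2I$. Its two-step observability matrix has smallest singular value at least $\eta$.*

*Moreover, if $T\ge M$ and $(q+1)\log(1/\eta)\le\frac14\log T$, then*

$$\mathsf I(\theta;Y_{0:T-1})\ge\tfrac q4\log T-Mq.$$

*Proof.* Put $\phi_h=\eta^{-h}\theta_h$, so that $\|\phi\|\le\eta$. With $\mathsf S$ the lower shift matrix, define

$$\tilde A=\eta(\mathsf S+e_1\phi^{\mathsf T}),\qquad\tilde C=\begin{bmatrix}\phi^{\mathsf T}\\ \eta I_q\end{bmatrix},\qquad\Lambda=\mathbb E[s_{k+1}\zeta_k^{\mathsf T}].$$

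Then $s_{k+1}=\tilde As_k+\eta e_1\varepsilon_k$ and $\zeta_k=\tilde Cs_k+(\varepsilon_k,u_k)$. Hence $\mathbb E[\zeta_{k+h}\zeta_k^{\mathsf T}]=\tilde C\tilde A^{h-1}\Lambda$ for $h\ge1$. Set

$$A=\begin{bmatrix}0&\tilde C\\0&\tilde A\end{bmatrix},\qquad\Pi=\begin{bmatrix}\operatorname{Cov}(\zeta_k)-I&\Lambda^{\mathsf T}\\ \Lambda&I\end{bmatrix},\qquad Q=\Pi-A\Pi A^{\mathsf T}.$$

We have $\|\tilde A\|,\|\tilde C\|\le2\eta$ and $\|\operatorname{Cov}(s_k)\|\le3\eta^2$. It follows that $\|A\|$, $\|\Pi-I\|$ and $\|Q-I\|$ are $O(\eta)$, with absolute constants. The stated bounds thus hold for small $c_0$.

Next, $C_0\Pi C_0^{\mathsf T}+I=\operatorname{Cov}(\zeta_k)$ and $C_0A^h\Pi C_0^{\mathsf T}=\tilde C\tilde A^{h-1}\Lambda$ for $h\ge1$. The two Gaussian processes therefore have the same law. The two-step observability matrix is $\operatorname{diag}(I,\tilde C)$, whose singular values are at least $\eta$.

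For the last claim, the local regression coefficient with window $q$ is $G=\theta^{\mathsf T}$. By (14) with $t=\lfloor T/2\rfloor$, it can be estimated with mean squared error at most $Mq/T$. The Gaussian maximum-entropy bound gives $\mathsf h(\theta\mid Y_{0:T-1})\le\frac q2\log(M/T)$. Finally, $\mathsf h(\theta)=q(q+1)\log\eta\ge-\frac q4\log T$. $\square$

**Proof of the lower bound in Theorem 3.**

*Step 1: The term $\log N$.* Let $\theta$ be uniform on $[1/2,1]$, and take the scalar system

$$A=\eta,\qquad C=1,\qquad R=\theta,\qquad Q=(2-\theta)(1-\eta^2\theta/2),\tag{19}$$

with $C^{\mathrm e}=0$ and $R^{\mathrm e}=I$. Both assumptions hold. The Riccati equation has the solution $P=2-\theta$, so the innovation variance is $2$.

We have $\theta=\mathbb E[y_k^2\mid\theta]-\eta^{-1}\mathbb E[y_{k+1}y_k\mid\theta]$. Lemma 2 therefore gives an estimator with mean squared error $M/N$, and so $\mathsf I(\theta;Y_{0:N-1})\ge\frac12\log N-M$. The external data are independent of the local data. By Lemma 5,

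$$\mathcal R_N^\star\ge2\log N-M.$$

*Step 2: The term $\min\{\bar m,\log D\}\log D$.* If $\tilde m\le2$ or $D\le M$, Step 1 suffices. Otherwise put

$$T=\min\big\{N,\max\{d,\lfloor\tilde m^{1/4}\rfloor\}\big\}\ge cD^{1/4}.$$

Let $q$ be the largest integer with $2q+1\le\tilde m$ and $(q+1)\log(1/\eta)\le\frac14\log T$. Then $q\ge c\min\{\bar m,\log D\}$. Take the dynamics of Lemma 7, with $C=e_1^{\mathsf T}$, $R=1$ and the diluted sensor. Both assumptions hold.

If $T\le d$, no external observation arrives before the first $T$ predictions, and we take $U$ to be empty. Otherwise $2q+1\le T\le\tilde m^{1/4}$. We then take $U=Y^{\mathrm e}_{0:T-1}$, and Lemma 6 gives $\mathsf I(Y;U)\le M$. In both cases, Lemmas 5 and 7 give

$$\mathcal R_N^\star\ge q\log T-Mq-M\ge c\min\{\bar m,\log D\}\log D.$$

Averaging the two lower bounds completes the proof. $\square$

**Proof of Proposition 5.1.**

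*Part 1.* Take (19) with $\theta=1$ and the diluted sensor. Let $T=\min\{N,\lfloor\sqrt{\tilde m}\rfloor\}$. By Lemma 6 and (17), every learner has average loss at least $2T-M$ over the first $T$ steps.

Write $f(P)=\eta^2P/(1+P)+1-\eta^2/2$ for the local Riccati map. The centralized steady-state covariance solves

$$\bar P=\frac{\eta^2\bar P}{1+2\bar P}+1-\frac{\eta^2}2.$$

This gives first $\bar P\le1$, and then $\bar P\le1-\eta^2/6$.

The optimal delayed predictor applies $d$ local Kalman steps to the centralized one [1, Proposition 3.1]. Its steady-state error variance is thus $1+f^{\circ d}(\bar P)$. Since $f(1)=1$ and $f'\ge\eta^2/4$ on $[0,1]$, this variance is at most $2-(\eta^2/6)^{d+1}$. By Lemma 1, the finite past adds at most $M$ to the total loss. Subtracting the two losses proves the claim.

*Part 2.* Let $q\le\tilde m$ be the largest integer allowed by Lemma 7 for $T=N$. Take $z_k=\zeta_k$, padded with independent white channels. By Lemma 7, Assumption 1 and the condition on $\mathcal O$ hold.

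By (18), each prediction is a function of the local past and of $U=(Y_{-q:-1},(u_k)_k)$, together with the padding. Given $\theta$ and $Y=Y_{0:N-1}$, the covariance of $Y_{-q:-1}$ is at least $I$, because $R=1$. Its entries have variance at most $3$. Hence

$$\mathsf I(Y;U)\le\mathsf h(Y_{-q:-1})-\mathsf h(Y_{-q:-1}\mid Y,\theta)\le\tfrac q2\log3.$$

Lemmas 5 and 7 give regret at least $q\log N-Mq-M$, where $q\ge c\min\{\bar m,\log N\}$. $\square$

## 6 Conclusion

We have determined the minimax regret of cooperative filtering with stale observations, for stable systems observable in both time directions. External data lose their value for filtering after a delay of order $\log N$. Their value for learning lasts much longer: for high-order systems the delay costs only $\log^2d$ in regret, and the number of channels acts as an additional delay. The corresponding law for marginally stable systems, and the sharp rate for delays below $\beta\log\bar m$, are not settled here.

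## Appendix A: Statistical Properties of the Observations

**Proof of Lemma 1.** We use the conjugation argument of Combes and Thomas [16]. Let $\Omega=\operatorname{diag}(\mu^{-j}I)_{j=1}^p$. By (3),

$$\|\Omega^{-1}\Sigma\Omega-\Sigma\|\le M\sum_{h\in\mathbb Z}|\mu^{-h}-1|\rho^{|h|}.$$

Choose $\mu\in(\rho,1)$ close enough to $1$ that this is at most $1/(2K)$. Then $\|(\Omega^{-1}\Sigma\Omega)^{-1}\|\le2K$. Since $(G\Omega)(\Omega^{-1}\Sigma\Omega)=\sigma\Omega$ and $\|\sigma\Omega\|\le M\sum_j(\rho/\mu)^j$, we obtain $\|G\Omega\|\le M$. As $G$ has $m$ rows, both coefficient bounds follow.

The variable $\mathbb E[y_k\mid\xi^\circ]$ is the $L^2$ projection of $G\xi_k$ onto the functions of $\xi^\circ$. Their distance is therefore at most $\|\sum_{j>s}G_jS_jz_{k-j}\|_{L^2}\le M\mu^s$. The difference is a centered Gaussian vector, so the same bound holds in $L^r$. $\square$

**Proof of Lemma 2.** The Hanson–Wright inequality [17, Theorem 6.2.1] states that, for a standard Gaussian vector $g$ and a fixed matrix $W$,

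$$\mathbb P\big(|g^{\mathsf T}Wg-\operatorname{tr}W|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|W\|_F^2},\frac s{\|W\|}\Big\}\Big).$$

By (3), the $2t$ variables $u^{\mathsf T}z_{k+h}$ and $w^{\mathsf T}z_k$ have a joint covariance of norm at most $M$. Thus $u^{\mathsf T}\tilde\Gamma w$ is such a quadratic form, with $\|W\|\le M/t$ and $\|W\|_F^2\le M/t$. Its tail is at most $2e^{-ct\min\{s^2,s\}}$, which gives the first claim.

The unit sphere has a $1/4$-net of at most $9^{\bar m}$ points. The spectral norm is at most twice the maximum of the bilinear form over pairs from this net. A union bound and integration give $\|\tilde\Gamma-\Gamma_h\|_{L^r}\le M(\sqrt{\bar m/t}+\bar m/t)$. $\square$

**Proof of Lemma 3.** Restart the system at time $s$ from an independent copy $x_s'$ of $x_s$, keeping all subsequent noises. The resulting process has the required law and independence. The difference $z_k-z_k'=\bar CA^{k-s}(x_s-x_s')$ is centered Gaussian, with covariance at most $M\rho^{2(k-s)}I_{\bar m}$. Both bounds follow. $\square$

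## Appendix B: Proof of Lemma 4

We combine a finite cover with exponential weights, in the spirit of [18].

**Step 1: A finite cover.** Assumption 2 forces $n\le\nu\bar m$. Write

$$\Psi(s)=\sum_{h\ge0}J\Gamma_hJ^{\mathsf T}s^h=R+C(I-sA)^{-1}\Pi C^{\mathsf T}=\frac{B(s)}{a(s)},\qquad a(s)=\det(I-sA).$$

Both polynomials have degree at most $\nu\bar m$. On $|s|=1$, we have $(1-\rho)^{\nu\bar m}\le|a(s)|\le2^{\nu\bar m}$ and $\|\Psi(s)\|\le M$. Thus their $O(\bar m)$ coefficients are bounded by $e^{M\bar m}$.

Partition the coefficient space into cubes of side $e^{-M\bar m}/T$, with $M$ sufficiently large. Choose one system of the class from each occupied cube. This gives $L$ systems, where

$$\log L\le M\bar m(\bar m+\log T).$$

One of them, with index $i_*$, has a function $\Psi$ within $1/T$ of the true one on the unit circle. The local spectral density is $\Psi+\Psi^*-\Psi(0)$, so the local block Toeplitz covariances differ by at most $3/T$ in norm.

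Let $f_{i,k}$ be the optimal local predictor of system $i$, and put $\Delta_{i,k}=f_{i,k}-\check y_k$. By (5), $\mathbb E\|\Delta_{i_*,k}\|^2\le M/T^2$.

**Step 2: Aggregation.** Use probability weights $w_{i,k}\propto\exp(-\lambda\sum_{j<k}\|y_j-f_{i,j}\|^2)$. Put

$$\ell_{i,k}=\|y_k-f_{i,k}\|^2-\|y_k-\check y_k\|^2,\qquad\Phi_k=\frac1L\sum_i\exp\Big(-\lambda\sum_{j<k}\ell_{i,j}\Big).$$

Given the local past, $y_k-\check y_k$ is centered Gaussian with covariance at most $MI$. For a small constant $\lambda$, it follows that

$$\mathbb E[e^{-\lambda\ell_{i,k}}\mid Y_{0:k-1}]\le e^{-\lambda\|\Delta_{i,k}\|^2/2}\le1-c\min\{1,\|\Delta_{i,k}\|^2\}.$$

Apply Jensen's inequality to $\log(\Phi_{k+1}/\Phi_k)$ and sum over $k$. Keeping only the term $i_*$ in $\Phi_T$ gives

$$c\sum_{k<T}\mathbb E\sum_iw_{i,k}\min\{1,\|\Delta_{i,k}\|^2\}\le-\mathbb E\log\Phi_T\le\log L+M.\tag{20}$$

**Step 3: Clipping.** Let $b_k$ be the prediction of Algorithm 1 run with local epochs only. By (15) with $r=4$, we have $\sum_k\mathbb E\|b_k-\check y_k\|^4\le M$. Project each $f_{i,k}$ onto the unit ball centered at $b_k$, and let $\tilde y_k$ be the $w_{i,k}$-weighted average of the projections.

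If $\check y_k$ lies in this ball, the $i$th projection is within $\min\{2,\|\Delta_{i,k}\|\}$ of it. Otherwise every projection is within $2\|b_k-\check y_k\|$ of it. Hence

$$\|\tilde y_k-\check y_k\|^2\le4\sum_iw_{i,k}\min\{1,\|\Delta_{i,k}\|^2\}+4\|b_k-\check y_k\|^4.$$

Taking expectations, summing over $k<T$ and using (20) proves the lemma. $\square$
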